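# The number of modes of quick multivariate kernel density estimates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The quick density estimator of Cheng, Chu and Lin smooths a $d$-dimensional histogram of bin width $b$ with the product Epanechnikov kernel of bandwidth $h$. We ask how many modes the result has. We take a non-random $h$ of the optimal order $n^{-1/(d+4)}$, and $b=o(h)$ no smaller than a power of $n$. Modes are counted on the grid, in a fixed cube where the density is smooth and positive and has non-degenerate critical points. The expected count is of order $\min(h/b,h^{-4})^{d/2}$, and we find its constant. Saddle points and minima of the density contribute by the same formula as maxima. When $nh^{d-1}b\to\infty$, the normalized counts at the critical points converge in law to local times of Gaussian fields, which are almost surely positive. For $d\ge5$ and suitable $b$, the estimate has more modes than there are observations, with probability tending to one. Parallel results hold for the ordinary estimator evaluated on the grid.

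KEY WORDS: binning; Epanechnikov kernel; local limit theorem; local time; spurious modes

## 1. INTRODUCTION

One reason to draw a density estimate is to see its modes. Cheng, Chu and Lin [1] give this motivation for their quick estimator, which bins a massive data set and smooths the counts. They choose the Epanechnikov kernel for its mean square error, and take the bins small enough to match the error of the ordinary estimator. Related studies of binning also concentrate on speed and approximation error [2, 3]. It is natural to ask what these choices do to the number of modes.

For unbinned estimates with smooth kernels, the expected number of modes was studied by Mammen, Marron and Fisher [4], by Konakov and Mammen [5] in several dimensions, and recently by Geshkovski, Rigollet and Sun [6]. The work closest to ours is Mammen [7], who showed in one dimension how the expected number of local extremes depends on the smoothness of the kernel. Hall, Minnotte and Zhang [8] documented the poor behaviour of the Epanechnikov kernel in bump hunting. Thus an excess of modes in the univariate unbinned case is not new. It is also known that a sum of kernels can have more modes than summands; see [9] for specially placed Gaussian kernels and [10] for spherical Epanechnikov kernels.

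We give the expected count for the quick estimator in every dimension, at bandwidths of optimal order, including the transition from coarse to very fine grids. For grids that are not too fine we also give its limit law. We know of no earlier version of either result. The first has the form of a Kac–Rice formula [11]. The second extends to this setting the principle that normalized crossing counts approximate a local time [12]. Positivity of multiparameter local times has been studied for additive Lévy processes [13], and we likewise use commuting filtrations to prove it.

Section 2 defines the estimators and their modes. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

## 2. MODES OF THE DENSITY ESTIMATES

### 2.1. The ordinary and the quick estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. Set
$$K(x)=\tfrac34(1-x^2)_+,\qquad K_d(x)=\prod_{u=1}^dK(x_u),\qquad \lambda=h/b.$$
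The grid points are $b_J=bJ$, $J\in Z^d$. The ordinary estimator is
$$\hat f_{\rm ORD}(b_J)=(nh^d)^{-1}\sum_iK_d\{(X_i-b_J)/h\}.$$

We use the version of $\hat f_{\rm QCK}$ recommended in [1]. It applies the Nadaraya–Watson smoother with kernel $K_d$ and bandwidth $h$ to the histogram whose cells are centred at the grid points. Away from the edge of the grid, the denominator of this smoother is constant. Hence both estimates are constant multiples of
$$T(J)=\sum_{i=1}^nK_d\{(Y_i-J)/\lambda\},$$
where $Y_i=X_i/b$ for $\hat f_{\rm ORD}$, and $Y_i$ is the point of $Z^d$ nearest to $X_i/b$ for $\hat f_{\rm QCK}$.

### 2.2. Counting the modes

Call $b_J$ a *mode* if $T(J)>T(J\pm e_u)$ for all unit coordinate vectors $e_u$. These points are exactly the strict local maxima of the multilinear interpolant of the grid values. Fix a closed cube $D$ in the interior of the region covered by the grid, and let $N$ be the number of modes in $D$.

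## 3. ASYMPTOTIC PROPERTIES

We make the following assumptions.

(B1) On a neighbourhood of $D$, $f$ is positive and has Lipschitz second order partial derivatives. Its critical points in $D$ form a non-empty finite set $\mathcal Z$ in the interior of $D$. The Hessian $H_z$ is non-singular for each $z\in\mathcal Z$.

(B2) The bandwidth is non-random, and $nh^{d+4}\to\kappa^2$ with $0<\kappa<\infty$.

(B3) The bin width is non-random, $b/h\to0$, and $b\ge n^{-\gamma}$ for some fixed $\gamma$.

Assign each mode to a nearest critical point, so that $N=\sum_zN_z$. Set
$$\mu=nh^{d-1}b,\qquad\theta=\lambda-\lfloor\lambda\rfloor.$$
For $\hat f_{\rm QCK}$, let $U$ equal $\theta$ or $1-\theta$ with equal probabilities. For $\hat f_{\rm ORD}$, let $U$ be uniform on $[0,1]$. Thus $\tau=2EU^2$ equals $\theta^2+(1-\theta)^2$ and $2/3$, respectively.

Let $U_1,\dots,U_{d-1}$ be uniform on $[-1,1]$, independent of each other and of $U$. Let $S_z$ be the sum of a Poisson number, with mean $2^{d+1}f(z)\mu$, of independent copies of $\frac32U\prod_vK(U_v)$. Then
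$$ES_z=3f(z)\mu,\qquad {\rm Var}(S_z)=\tfrac92(\tfrac35)^{d-1}\tau f(z)\mu .$$
Define
$$w_z=E(ES_z-S_z)_+,\qquad\Lambda_z=w_z/(\mu h^2).$$

**Theorem 3.1.** Under (B1)–(B3), for either estimator and each $z\in\mathcal Z$,
$$EN_z=\frac{\Lambda_z^d}{|\det H_z|}\{1+o(1)\}.\tag{1}$$
Here $\Lambda_z$ is of order $\min(h/b,h^{-4})^{1/2}$, and
$$\Lambda_z\sim\left\{\frac{9(3/5)^{d-1}\tau f(z)}{4\pi\,nh^{d+3}b}\right\}^{1/2}\ \text{ if }\mu\to\infty,\qquad \Lambda_z\sim\frac{3f(z)}{h^2}\ \text{ if }\mu\to0.\tag{2}$$

For the limit law, let $\mathcal W$ be Gaussian white noise on $R^d$, and set
$$G_z(t)=H_zt+\kappa^{-1}f(z)^{1/2}\int\nabla K_d(t-y)\,\mathcal W(dy),\qquad t\in R^d.$$
Take a Lipschitz probability density $\phi$ with compact support, and put $\phi_\varepsilon(y)=\varepsilon^{-d}\phi(y/\varepsilon)$. For a cube $\mathcal T$, let $L_z(\mathcal T)$ be the mean square limit of $\int_{\mathcal T}\phi_\varepsilon\{G_z(t)\}\,dt$ as $\varepsilon\to0$. Its existence is shown in Section 4.4. The increasing limit $L_z$ as $\mathcal T\uparrow R^d$ is the local time of $G_z$ at zero [14].

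**Theorem 3.2.** Assume (B1)–(B3) and $\mu\to\infty$. For either estimator, the variables $N_z/\Lambda_z^d$, $z\in\mathcal Z$, converge jointly in distribution to independent variables with the laws of $L_z$. Moreover, $EL_z=|\det H_z|^{-1}$ and $L_z>0$ almost surely.

The following is an immediate consequence.

**Corollary 3.1.** Assume (B1)–(B3).

(a) If $b=o(h^2)$, as required in [1], then $EN/n^{d/(2d+8)}\to\infty$.

(b) If $\mu\to\infty$, then $N/(h/b)^{d/2}$ is bounded away from zero and infinity in probability.

(c) If $d\ge5$ and $b=n^{-a}$ with $\frac1{d+4}+\frac2d<a<\frac5{d+4}$, then $N/n\to\infty$ in probability.

*Remark 3.1.*

- The Hessian enters (1) only through $|\det H_z|$. A saddle point or a minimum produces modes just as a maximum does.
- Since $\mu=nb^d\lambda^{d-1}$, Theorem 3.2 covers every grid satisfying (B3) that has $o(n)$ points in $D$.
- When $\mu\to\infty$, moving $h/b$ from a half-integer to the next integer multiplies $EN$ for $\hat f_{\rm QCK}$ by $2^{d/2}+o(1)$, although the relative change in $h$ tends to zero.

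*Remark 3.2.* The constants can be small. For the univariate standard normal density and the optimal value $nh^5=40\sqrt\pi$, the first case of (2) gives $EN\approx0.16(\tau h/b)^{1/2}$. The simulation in [1] has $h/b$ near 15, where this leading term is below one. The effect appears as the grid is refined.

*Remark 3.3.* The cause is the corner of $K$ at $\pm1$. With the biweight kernel $\frac{15}{16}(1-x^2)_+^2$ in its place, $EN=O(1)$ under (B1)–(B3). This is proved at the end of Section 4.2.

## 4. PROOFS

### 4.1. Preliminaries

Throughout, $n$ is large, $b_J,b_{J'}\in D$, and $c,C$ are positive constants. Set
$$\nu=nh^d,\quad\sigma=nh^{d+2},\quad w=\min(\mu,\sqrt\mu),\quad R=\lambda w/\sqrt\nu=\min(\sqrt\lambda,\sqrt\nu).$$
Then $\mu=\nu/\lambda$, $\sigma^2/\nu\to\kappa^2$, $R\to\infty$, $\lambda w\to\infty$ and $w/\sigma\to0$. Also, $\nu$ grows as a positive power of $n$, and $\sigma/w$ grows at most polynomially. By passing to subsequences, we may assume that $\theta$ converges and that $\mu$ converges in $[0,\infty]$.

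Let $\rho$ be Lebesgue measure for $\hat f_{\rm ORD}$ and counting measure on $Z$ for $\hat f_{\rm QCK}$. For $by$ near $D$, the $\rho^d$-density of $Y_1$ is $b^d\{f(by)+O(b)\}$. Define $k_0(y)=K(y/\lambda)$ and
$$k_1(y)=\tfrac\lambda2\{k_0(y-1)-k_0(y+1)\},\qquad k_2(y)=\lambda\{2k_0(y)-k_0(y-1)-k_0(y+1)\}.$$
All three functions vanish for $|y|>\lambda+1$. In the *interior* $|y|\le\lambda-1$,
$$k_1(y)=-K'(y/\lambda),\qquad k_2(y)=3/(2\lambda).\tag{3}$$
On the *edge* $\lambda-1<|y|\le\lambda+1$, we have $k_0=O(1/\lambda)$, $k_1=O(1)$ and
$$k_2(y)=-\tfrac32\{1-\big||y|-\lambda\big|\}+O(1/\lambda).\tag{4}$$

Put
$$A_u(J)=\sum_ik_1(Y_{iu}-j_u)\prod_{v\ne u}k_0(Y_{iv}-j_v),$$
and define $B_u(J)$ in the same way with $k_2$ in place of $k_1$. Write $A(J)=\sum_iF_J(Y_i)$ for the vector of the $A_u(J)$. Each summand is non-zero with probability $O(h^d)$. Since $\lambda\{T(J\pm e_u)-T(J)\}=\pm A_u-B_u/2$, the event that $b_J$ is a mode is
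$$M_J=\{|A_u(J)|<B_u(J)/2,\ u=1,\dots,d\}.$$

The mean of $T(J)$ is $\nu\{1+o(1)\}$ times the convolution of $f$ with a symmetric density of range $O(h)$, and the factor does not depend on $J$. Taking differences gives, uniformly in $J$,
$$EA(J)/\sigma=\{1+o(1)\}\{\nabla f(b_J)/h+O(h)\},\qquad EB_u(J)=O(\sigma/\lambda)=o(w).\tag{5}$$
In particular, $|EA(J)|_\infty/\sigma\ge c\,{\rm dist}(b_J,\mathcal Z)/h-1$.

Given $z$, write $J\to t$ when $(b_J-z)/h\to t$. By (3), (5) and Lindeberg's theorem,
$$A(J)/\sigma\Rightarrow G_z(t)\quad\text{if }J\to t.\tag{6}$$
This holds jointly for finitely many $J$, with convergence of first and second moments. The limits at different critical points are independent. Denote the densities of $G_z(t)$ and of $(G_z(t),G_z(t'))$ by $\pi_t$ and $\pi_{t,t'}$.

If a real function $\chi(Y_1)$ vanishes with probability at least $1/2$, then
$$|Ee^{i\chi(Y_1)}|^2=1-E[1-\cos\{\chi(Y_1)-\chi(Y_2)\}]\le1-E\{1-\cos\chi(Y_1)\}.$$
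Therefore
$$\Big|E\exp\Big\{i\sum_l\chi(Y_l)\Big\}\Big|\le\exp\big[-\tfrac n2E\{1-\cos\chi(Y_1)\}\big].\tag{7}$$

Call $\{y:|y-J|_\infty\le\lambda/2\}$ the *core*. Set $\delta_u=|j_u-j'_u|/\lambda$ and
$$Q(\alpha,\alpha')=nE\{\alpha\cdot F_J(Y_1)+\alpha'\cdot F_{J'}(Y_1)\}^2.$$

**Lemma 4.1.** (a) There is $c_0>0$ such that, for $|\alpha|\le c_0\lambda$,
$$nE[1-\cos\{\alpha\cdot F_J(Y_1)\};\ Y_1\in\text{core}]\ge c\nu\min(1,|\alpha|^2).$$
(b) We have $Q(\alpha,0)\ge c\nu|\alpha|^2$ and
$$\inf_\alpha Q(\alpha,\alpha')\ge c\nu\sum_{u:\,|j_u-j_u'|\ge6}\alpha_u'^2\min(1,\delta_u).$$

*Proof.* (a) On the core, $F_J(y)=-\nabla K_d\{(y-J)/\lambda\}$. For small $|\alpha|$, use $1-\cos x\ge x^2/4$ and the linear independence of the components of $\nabla K_d$. This also proves the first claim of (b).

For the other values of $\alpha$, consider
$$I(\alpha)=\int_{[-1/2,1/2]^d}\{1-\cos(\alpha\cdot\nabla K_d)\}.$$
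On this cube the Jacobian of $\nabla K_d$ is a non-zero polynomial, so the image of Lebesgue measure is absolutely continuous. Thus $I$ is continuous, is positive off the origin, and tends to one at infinity. Its Riemann sum with mesh $1/\lambda$ has error $O\{(1+|\alpha|)/\lambda\}$. A small $c_0$ gives (a).

(b) Suppose $j'_u\ge j_u+6$; the other sign is symmetric. Restrict $y_u$ by
$$y_u-j_u>\lambda+1,\qquad\lambda/2\le y_u-j_u'\le\lambda-1,$$
leaving the other coordinates free. These values of $y_u$ have $\rho$-measure at least $c\lambda\min(1,\delta_u)$. On this strip $F_J=0$ and $|k_1(y_u-j_u')|\ge3/4$. The components of $F_{J'}$ are $\rho^d$-orthogonal there, because $k_0$ is even and $k_1$ is odd. Hence $Q(\alpha,\alpha')\ge c\nu\alpha_u'^2\min(1,\delta_u)$. Average over $u$. ∎

### 4.2. Upper bounds

We use Esseen's inequality [15]: for a random vector $V$ in $R^k$, any cube of side $w$ has probability at most
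$$C_kw^k\int_{|\alpha|_\infty\le1/w}|Ee^{i\alpha\cdot V}|\,d\alpha.$$
Let $B^*(J)=\max_uB_u(J)$.

**Lemma 4.2.** For every integer $\ell\ge0$,
$$P\{M_J,\ B^*(J)\ge\ell w\}\le C(w/\sigma)^d\exp\{-\ell/4-c\,{\rm dist}(b_J,\mathcal Z)/h\}.\tag{8}$$
If $\mu\to\infty$, then also
$$P\{M_J\cap M_{J'},\ B^*(J)\vee B^*(J')\ge\ell w\}\le C(w/\sigma)^{2d}e^{-\ell/4}\prod_u\{1+(\delta_u+1/\lambda)^{-1/2}\}.\tag{9}$$

*Proof.* Fix $u$. Let $\mathcal E$ be the event that $M_J$ occurs and $B^*=B_u\in[\ell w,(\ell+1)w)$. Choose $v$ and a sign so that $\mp EA_v=|EA|_\infty$, and put
$$\Xi=\pm(A_v-EA_v)/\sigma+B_u/w.$$
On $\mathcal E$ we have $|A|_\infty\le(\ell+1)w/2$, and hence $\Xi\ge|EA|_\infty/\sigma+(\ell-1)/2$.

We claim that $Ee^\Xi\le C$. By the Cauchy–Schwarz inequality, the two terms of $\Xi$ can be doubled and treated separately. The first is centred, with summands $o(1)$ and bounded variance. The summands $x$ of $2B_u/w$ are bounded above by $C/(\lambda w)\le1$, by (3) and (4).

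- If $\mu\ge1$, use $e^x\le1+x+x^2$, together with (5) and $nEx^2=O(\mu/w^2)=O(1)$.
- If $\mu<1$, use $e^x\le1+2x_+$ and $nEx_+=O(\mu/w)=O(1)$.

This proves the claim.

Let $P'$ have density $e^\Xi/Ee^\Xi$. Under $P'$ the $Y_i$ are still independent and identically distributed. Their density changes by a factor $1+o(1)$ on the core and outside the support of the summands. Thus (7) and Lemma 4.1(a) apply under $P'$. By Esseen's inequality, the $P'$-probability that $A$ lies in a given cube of side $w$ is at most
$$C(w^d\nu^{-d/2}+e^{-c\nu})\le C(w/\sigma)^d.$$
Covering $\{|A|_\infty\le(\ell+1)w/2\}$ by such cubes gives
$$P(\mathcal E)\le C(\ell+1)^d(w/\sigma)^d\exp(-\ell/2-|EA|_\infty/\sigma).$$
Summing over $u$ and over the integers from $\ell$ onwards proves (8).

For (9), let $\Xi$ be $1/w$ times whichever of the $2d$ variables $B_u(J),B_u(J')$ is specified to be the largest. Now $w\to\infty$, so the change of density is $1+o(1)$ everywhere. For $|\alpha|_\infty,|\alpha'|_\infty\le1/w$, inequality (7) bounds the $P'$-characteristic function of $(A(J),A(J'))$ by $e^{-cQ(\alpha,\alpha')}$.

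Complete the square and integrate over $\alpha\in R^d$, which gives a factor $C\nu^{-d/2}$. Then integrate over each $\alpha_u'$ using Lemma 4.1(b). When $|j_u-j_u'|<6$, use the length $2/w=2(\lambda/\nu)^{1/2}$ of the range. Each coordinate contributes at most $C\nu^{-1/2}\{1+(\delta_u+1/\lambda)^{-1/2}\}$. Covering and summing as before proves (9). ∎

*Proof of Remark 3.3.* For the biweight kernel, $k_2=O(1/\lambda)$ everywhere and $k_1=-K'(\cdot/\lambda)+O(\lambda^{-2})$ on the core. Lemma 4.1(a) and the mean formulas $EA$ and $EB_u=O(\sigma/\lambda)$ are unchanged. Take $w=\sigma/\lambda$. Then $B_u/w$ has summands $O(1/\sigma)$ and bounded mean and variance, so the proof of (8) applies. Summing (8) over $J$ gives $EN\le C\lambda^d(w/\sigma)^d=C$. ∎

### 4.3. The local limit and Theorem 3.1

**Lemma 4.3.** We have $w_z\asymp w$. Put $I_J=(\sigma/w_z)^d1_{M_J}$. If $J\to t$, then $EI_J\to\pi_t(0)$.

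Suppose also that $\mu\to\infty$, that $J'\to t'$, and that $|t_u-t_u'|\notin\{0,2\}$ for every $u$. Then, for fixed $\varepsilon$,
$$EI_JI_{J'}\to\pi_{t,t'}(0,0),\qquad E[I_J\phi_\varepsilon\{A(J')/\sigma\}]\to\int\pi_{t,t'}(0,y)\phi_\varepsilon(y)\,dy.$$

*Proof. Step 1: weak convergence.* The variable $(ES_z-S_z)/w$ has a limit law $\beta$. It is a centred normal law if $\mu\to\infty$, a centred compound Poisson law if $\mu$ has a finite positive limit, and the constant $3f(z)$ if $\mu\to0$. The positive parts are bounded in $L^2$. Hence $w_z/w\to E\beta_+\in(0,\infty)$.

Consider the observations for which coordinate $u$ of $Y_i-J$ is on the edge and all other coordinates are interior. Let $\tilde S_u$ be the sum over them of
$$\tfrac32\{1-\big||Y_{iu}-j_u|-\lambda\big|\}\prod_{v\ne u}k_0(Y_{iv}-j_v).$$
The summands of $B_u+\tilde S_u$ are $O(1/\lambda)$, so its variance is $O(\nu/\lambda^2)=o(w^2)$. By (5),
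$$B_u=E\tilde S_u-\tilde S_u+o_P(w).$$
Similarly, up to $o_P(\sigma)$, the vector $A-EA$ is the centred sum over observations with all coordinates interior.

These $d+1$ sums involve disjoint regions. The joint characteristic function of the uncentred sums, scaled by $\sigma$ and $w$, has the form $(1+x_0+\dots+x_d)^n$, with one term for each region. Here $n|x_0|^2=O(h^d)$ and $n|x_u|^2=O\{\max(1,\mu)/n\}$ for $u\ge1$. It therefore equals $\prod_r e^{nx_r}+o(1)$, as for independent Poisson samples.

The expected number of observations in the $u$th edge region is asymptotic to $2^{d+1}f(z)\mu$. The law of their summands has the same limit as that of $\frac32U\prod_vK(U_v)$. Consequently
$$(A/\sigma,B/w)\Rightarrow(G_z(t),\beta_1,\dots,\beta_d),$$
where the $\beta_u$ are copies of $\beta$, independent of each other and of $G_z(t)$.

*Step 2: passage to the local limit.* We follow the Fourier method in [16, Chapter 10]. Let $g$ be integrable, with
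$$g(a,v)=\int\hat g(\alpha,\eta)e^{i(\alpha\cdot a+\eta\cdot v)}\,d\alpha\,d\eta$$
for a continuous, compactly supported $\hat g$. Then
$$(\sigma/w)^dEg(A/w,B/w)=\int\hat g(w\xi/\sigma,\eta)\,Ee^{i(\xi\cdot A/\sigma+\eta\cdot B/w)}\,d\xi\,d\eta.\tag{10}$$

On the range of integration, $|\xi/\sigma|\le C/w\le c_0\lambda$. On the core, the summands of $\eta\cdot B/w$ are $O\{1/(\lambda w)\}$, and their total second moment is $O(R^{-2})$. Apply (7), Lemma 4.1(a) and
$$1-\cos(x+y)\ge\tfrac12(1-\cos x)-\tfrac12y^2.\tag{11}$$
The characteristic function in (10) is then at most $C\exp\{-c\min(\nu,|\xi|^2)\}$. The range has polynomial volume, so the part with $|\xi|^2>\nu$ is negligible. Dominated convergence shows that (10) tends to $\pi_t(0)\int Eg(a,\beta_1,\dots,\beta_d)\,da$.

Apply this to a strictly positive $g$ multiplied by arbitrary characters. Lévy's continuity theorem shows that $(\sigma/w)^d$ times the law of $(A/w,B/w)$ converges vaguely to $\pi_t(0)\,da$ times the law of $(\beta_1,\dots,\beta_d)$.

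The set $\{|a_u|<v_u/2,\ v_u<\ell\text{ for all }u\}$ is bounded, and its boundary is null unless $\ell$ is an atom of $\beta$. By (8) we may let $\ell\to\infty$. Since $\int1\{|a|<v/2\}\,da=v_+$, we obtain
$$(\sigma/w)^dP(M_J)\to\pi_t(0)(E\beta_+)^d.$$
This is the first limit.

*Step 3: two points.* Now $\mu\to\infty$. The edges of $J$ and $J'$ in any one coordinate are eventually disjoint. By (3) and (4), the covariances between distinct members of the $2d$ variables $B_u(J),B_u(J')$ are $o(w^2)$. Their covariances with $A(J)$ and $A(J')$ are $O(\mu)=o(\sigma w)$. Lindeberg's theorem gives the joint limit $(G_z(t),G_z(t'))$ together with $2d$ independent copies of $\beta$.

For the second limit, repeat Step 2 with $(A(J),A(J'))$ in place of $A$. Lemma 4.1(b) and its symmetric version give $Q(\xi/\sigma,\xi'/\sigma)\ge c(|\xi|^2+|\xi'|^2)$. The summands of the $B$ terms have bounded total second moment. Thus (7) and (11) provide the domination, and (9) permits the truncation.

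For the third limit, repeat Step 2 with $(B(J)/w,A(J')/\sigma)$ in place of $B/w$. The added summands again have bounded total second moment, and (8) permits the truncation. ∎

*Proof of Theorem 3.1.* Since $\Lambda_z=\lambda w_z/\sigma$, we have $N_z/\Lambda_z^d=\lambda^{-d}\sum_JI_J$, summed over the grid points assigned to $z$. Regard the expectation as the integral of a step function of $t=(b_J-z)/h$. It is dominated by $Ce^{-c|t|}$, by (8). Lemma 4.3 gives
$$EN_z/\Lambda_z^d\to\int\pi_t(0)\,dt=|\det H_z|^{-1},$$
because $G_z(t)$ has mean $H_zt$ and a covariance free of $t$. Finally, $\Lambda_z\asymp R$, and the normal and constant cases of $\beta$ give (2). ∎

### 4.4. Convergence in Theorem 3.2

Passing to the limit in Lemma 4.1(b) gives
$$\det{\rm Cov}(G_z(t),G_z(t'))\ge c\prod_u\min(1,|t_u-t_u'|).$$
Hence $\pi_{t,t'}$ is bounded by the locally integrable function $C\prod_u(1+|t_u-t_u'|^{-1/2})$, and is continuous for almost every $(t,t')$.

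Fix a cube $\mathcal T$ and put $L^\varepsilon=\int_{\mathcal T}\phi_\varepsilon\{G_z(t)\}\,dt$. Dominated convergence gives
$$EL^\varepsilon L^{\varepsilon'}\to\iint_{\mathcal T^2}\pi_{t,t'}(0,0)\,dt\,dt'\qquad(\varepsilon,\varepsilon'\to0).$$
Thus $L_z(\mathcal T)$ exists and has mean $\int_{\mathcal T}\pi_t(0)\,dt$. It follows that $EL_z=|\det H_z|^{-1}$.

Summing over $J$ with $(b_J-z)/h\in\mathcal T$, define
$$L_n=\lambda^{-d}\sum_JI_J,\qquad L_n^\varepsilon=\lambda^{-d}\sum_J\phi_\varepsilon\{A(J)/\sigma\}.$$
Expand $E(L_n-L_n^\varepsilon)^2$. Lemma 4.3 and (6) give the limits of its terms for almost every $(t,t')$. The terms $EI_JI_{J'}$ are dominated by (9). The others are bounded for fixed $\varepsilon$, by (8). Therefore
$$E(L_n-L_n^\varepsilon)^2\to E\{L_z(\mathcal T)-L^\varepsilon\}^2,$$
and the right side tends to zero with $\varepsilon$.

For fixed $\varepsilon$, approximate $L_n^\varepsilon$ by a Riemann sum over a fixed partition of $\mathcal T$. Since $\phi_\varepsilon$ is Lipschitz and second moments converge in (6), the limiting $L^1$ error vanishes with the mesh. Hence (6) gives $L_n^\varepsilon\Rightarrow L^\varepsilon$, jointly in $z$ and with independent limits. Let $\varepsilon\to0$ and then $\mathcal T\uparrow R^d$. By (8), the normalized number of modes outside $\mathcal T$ is uniformly small in mean. This proves the convergence.

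### 4.5. Positivity in Theorem 3.2

We omit the subscript $z$.

*Step 1: $G$ has a zero.* The field $G(t)-Ht$ is stationary and Gaussian, with increment variances $O(|t-t'|)$. It has a continuous version, whose supremum on a unit cube has all moments. By the Borel–Cantelli lemma, it is $o(|t|)$ almost surely. Brouwer's theorem, applied to $t-H^{-1}G(t)$ on a large ball, gives a zero of $G$.

It therefore suffices to show, for each cube $\mathcal T_0$ of side $1/4$, that
$$P(L=0,\ G\text{ has a zero in }\mathcal T_0)=0.$$
We take $\mathcal T_0=[0,1/4]^d$. A translation only adds a constant to the mean of $G$, which does not affect the argument.

*Step 2: a filtration.* For $0\le r\le1/4$, define the increasing subspaces
$$\mathcal V_r=L^2[-1,r-1]\oplus\{\text{quadratics on }[r-1,1]\}\oplus L^2[1,r+1].$$
They contain $K(\cdot-r)$ and $K'(\cdot-r)$. Let $\mathcal F_t$ be generated by the restriction of $\mathcal W$ to $\mathcal V_{t_1}\otimes\dots\otimes\mathcal V_{t_d}$. Then $G(t)$ is $\mathcal F_t$-measurable. Define $\mathcal F_r^u$ similarly, with $\mathcal V_r$ in position $u$ and $L^2(R)$ in the other positions.

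Conditional expectation on a Gaussian subspace is the second quantization of the orthogonal projection, and second quantization preserves products [17, Chapter 4]. Hence $E(\cdot\mid\mathcal F_t)$ is the composition of the operators $E(\cdot\mid\mathcal F^u_{t_u})$.

For a bounded $\Gamma\ge0$ and any one-parameter filtration, optional stopping gives
$$E\{\Gamma;\ \inf_rE(\Gamma\mid\mathcal F_r)<\varepsilon\}\le\varepsilon,$$
the infimum being over rationals. So this infimum is positive almost surely on $\{\Gamma>0\}$. Apply this successively to $\Gamma_0=1\{L=0\}$ and $\Gamma_u=\inf_rE(\Gamma_{u-1}\mid\mathcal F_r^u)$. We obtain
$$\inf_{t\in\mathcal T_0\text{ rational}}P(L=0\mid\mathcal F_t)\ge\Gamma_d>0\quad\text{almost surely on }\{L=0\}.\tag{12}$$

*Step 3: the conditional field.* For $t\in\mathcal T_0$ and $0<\delta\le1/4$, set
$$G^\delta(s)=\delta^{-1/2}G(t+\delta s),\qquad s\in[0,1]^d.$$
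Given $\mathcal F_t$, this field is Gaussian.

For $0\le x\le\delta$, write $K(\cdot-r-x)=p_0+q_0$ and $K'(\cdot-r-x)=p_1+q_1$. Here $p_0,p_1$ use the shifted polynomial formulas on the unshifted interval $[r-1,r+1]$. They belong to $\mathcal V_r$, and their coefficients differ by $O(\delta)$ from those at $x=0$. The remainders are supported on
$$[r-1,r-1+x]\cup[r+1,r+1+x],$$
where $q_0=O(\delta)$ and $q_1=-3/2+O(\delta)$. Their projections on $\mathcal V_r$ are quadratics on $[r-1,1]$ with coefficients $O(\delta)$. We need three properties of $G^\delta$.

(i) Its conditional mean is bounded by $\delta^{-1/2}|G(t)|+C\delta^{1/2}(1+\zeta_t)$. Here $\zeta_t$ is the maximum of $|\mathcal W(g_1\otimes\dots\otimes g_d)|$, where each $g_u$ is $1$, $y$ or $y^2$ restricted to $[t_u-1,t_u+1]$ or $[t_u-1,1]$. This variable is $\mathcal F_t$-measurable and has a version continuous in $t$.

(ii) The part of $\partial_uK_d(\cdot-t-\delta s)$ orthogonal to $\bigotimes_v\mathcal V_{t_v}$ equals $q_1(y_u)\prod_{v\ne u}K(y_v-t_v)$, up to $O(\delta)$ in $L^2$. Hence, as $\delta\to0$, the conditional covariance converges uniformly to that of $(\mathcal B_1(s_1),\dots,\mathcal B_d(s_d))$. The $\mathcal B_u$ are independent Brownian motions with a common positive variance parameter.

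(iii) The conditional density of $(G^\delta(s),G^\delta(s'))$ is bounded by the integrable function
$$C\prod_u\{\min(s_u,s_u')\,|s_u-s_u'|\}^{-1/2}.$$

To prove (iii), choose a bounded $m$ supported on $[-1/2,1/2]$ with $\int m=\int ym=0$ and $\int y^2m=-4/3$. Then $\int mK(\cdot-r)=1$ and $\int mK'(\cdot-r)=0$ for $0\le r\le1/2$. The spaces
$$\mathcal H_u=\Big\{g(y_u)\prod_{v\ne u}m(y_v):g\in L^2(t_u+1,\infty)\Big\}$$
are orthogonal to each other and to $\bigotimes_v\mathcal V_{t_v}$.

The projection of $\partial_vK_d(\cdot-t-\delta s)$ on $\mathcal H_u$ vanishes for $v\ne u$. For $v=u$, it has $g$ equal to a fixed multiple of $K'(\cdot-t_u-\delta s_u)$ on $(t_u+1,t_u+1+\delta s_u)$, where $|K'|\ge1$, and zero beyond. The conditional covariance thus dominates a block diagonal matrix with $2\times2$ blocks of determinant at least $c\min(s_u,s_u')|s_u-s_u'|$. This proves (iii).

*Step 4: conclusion.* Fix $M$, and suppose that $|G(t)|\le\delta$ and $\zeta_t\le M$. By (i), the conditional means tend to zero uniformly as $\delta\to0$. Properties (ii) and (iii) allow the same mean square and Riemann sum approximations as in Section 4.4. They show that the conditional law of the local time of $G^\delta$ on $[0,1]^d$ converges to that of the Brownian limit, along any sequence of such conditionings.

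The limit is a product of $d$ Brownian local times at zero up to time one, and is almost surely positive. The local time of $G^\delta$ is at most $\delta^{-d/2}L$. Consequently there is a non-random $\varepsilon_M(\delta)\to0$ such that
$$P(L=0\mid\mathcal F_t)\le\varepsilon_M(\delta)\quad\text{on }\{|G(t)|\le\delta,\ \zeta_t\le M\}.$$
If $G$ has a zero in $\mathcal T_0$ and $\sup_t\zeta_t\le M$, then rational points near that zero make the infimum in (12) equal to zero. Thus $L>0$ almost surely on this event. Letting $M\to\infty$ completes the proof. ∎

## 5. CONCLUSION

Under (B1)–(B3), the expected number of modes of the quick estimate is governed by the grid. It grows as $(h/b)^{d/2}$ until the grid resolves the individual observations entering the kernel window, and then levels off at order $n^{2d/(d+4)}$. The condition $b=o(h^2)$, used in [1] to match the ordinary estimator's mean square error, forces it to diverge. The biweight kernel keeps it bounded.

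The theorems count modes regardless of their height, and they do not cover a cross-validated bandwidth. The limit law for bounded $nh^{d-1}b$ is left open; in that range only the mean has been determined.
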